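# Lower bounds on the evaluation complexity of $\mathcal B$-eigenvalues of symmetric tensors

Claude

*Autonomous unpublished manuscript*

**Abstract** Lower bounds are proved for the number of Hessian evaluations needed to compute an approximate $\mathcal B$-eigenpair whose eigenvalue is at least the starting value. The tensor $\mathcal A$ has even order $m\ge4$, the positive definite tensor $\mathcal B$ has order $l$ and condition number $\kappa$, and the dimension is unrestricted. Let the relative first- and second-order tolerances satisfy $\kappa^{1/2}\varepsilon_1\le\varepsilon_2\le1$, with $\varepsilon_1$ small. Up to logarithmic factors, the optimal deterministic number of evaluations is $\kappa^{1/3}\varepsilon_1^{-4/3}+\kappa\varepsilon_2^{-2}$ if $m=l$, and $\kappa^{2/3}\varepsilon_1^{-4/3}+\kappa^2\varepsilon_2^{-2}$ if $m\ge2l$. For the remaining orders it lies between these two quantities. The first term of each lower bound also holds for randomized algorithms.

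**Keywords** Symmetric tensors · Eigenvalues of tensors · Trust region method · Evaluation complexity · Lower bounds

**Mathematics Subject Classification (2010)** 15A18 · 15A69 · 90C60

## 1 Introduction

Tensor eigenvalues go back to Qi [16] and Lim [12]. They arise in polynomial optimization, spectral hypergraph theory and diffusion imaging.

Let $\mathcal A$ be a real symmetric tensor of order $m$ and dimension $n$. Contracting it with $x\in\mathbb R^n$ gives the scalar $\mathcal Ax^m$, the vector $\mathcal Ax^{m-1}$ and the matrix $\mathcal Ax^{m-2}$. Let $\mathcal B$ be a symmetric positive definite tensor of order $l$. Throughout, $m\ge4$ and $l\ge2$ are even. A real $\mathcal B$-eigenpair [6, 8] is a solution of
$$\mathcal Ax^{m-1}=\lambda\mathcal Bx^{l-1},\qquad \mathcal Bx^l=1.\tag{1}$$
The case $l=2$ contains the Z-eigenvalues [16] and the D-eigenvalues [17]. The case $l=m$ contains the H-eigenvalues.

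Kolda and Mayo [11] gave a shifted power method for $l=m$, and Chen et al. [7] treated this case by Dinkelbach's method. Hao et al. [9] designed a feasible trust region method for Z-eigenvalues. Cao et al. [3] extended it to (1) and added a self-adaptive radius rule, obtaining the method SATR. Their convergence theorem concerns the first- and second-order necessary conditions at cluster points. It gives no rate, and the dependence of its constants on $\mathcal B$ is left open.

Rates are known for general smooth functions. A gradient of norm $\varepsilon$ is reached in $O(\varepsilon^{-3/2})$ iterations by cubic regularization [15], and in $O(\varepsilon^{-4/3})$ iterations if third derivatives are used [2]. He and Zhang [10] recently matched the third-order guarantee, up to logarithmic factors, with gradients and Hessians only.

Carmon et al. [5] proved that these exponents are optimal in the corresponding smoothness classes. Arjevani et al. [1] gave lower bounds for the curvature condition, and sharp bounds for gradient methods were obtained in [19, 20]. These results allow arbitrary smooth objectives and do not carry over to (1), where the objective is a form of fixed degree on a compact hypersurface. Quartic examples for Hessian evaluations appear in [21], but for convex minimization.

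We ask how far any method can improve on SATR while using the same information. Put
$$\mathcal N_\theta=\kappa^{\theta/3}\varepsilon_1^{-4/3}+\kappa^{\theta}\varepsilon_2^{-2},$$
where $\kappa$ bounds the condition number of $\mathcal B$, and $\varepsilon_1,\varepsilon_2$ are the tolerances in the two necessary conditions. Assume that $\varepsilon_1$ is small and
$$\kappa^{1/2}\varepsilon_1\le\varepsilon_2\le1.\tag{2}$$
We also require the returned value to be at least the starting value, as it is for every ascent method. Up to logarithmic factors, the optimal deterministic number of evaluations over all dimensions is then as follows.

| Orders | Lower bound (Theorem 5.1) | Upper bound (Theorem 3.1) |
|---|---|---|
| $m=l$ | $\mathcal N_1$ | $\mathcal N_1$ |
| $m\ge2l$, in particular $l=2$ | $\mathcal N_2$ | $\mathcal N_2$ |
| all others | $\mathcal N_1$ | $\mathcal N_2$ |

Thus ill-conditioning costs more for D-eigenvalues than for equal orders. For Z-eigenvalues the answer is $\varepsilon_1^{-4/3}+\varepsilon_2^{-2}$, already at order four. We know of no earlier lower bound with these exponents for (1).

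The lower bounds are the main result. As in [5], the examples reveal their coordinates one after another. A quartic chain of this kind needs about $\varepsilon^{-4/3}$ coordinates of size $\varepsilon^{1/3}$, and these do not fit in the unit ball. Our first example therefore erases each part of the chain after it has been traversed.

Section 2 describes the evaluation model and an algorithm, whose complexity is bounded in Section 3. Two quartic examples are constructed in Section 4. The lower bounds are derived in Section 5, and Section 6 concludes.

## 2 Evaluation model and an algorithm for $\mathcal B$-eigenvalues

Let $h(x)=\mathcal Ax^m/(\mathcal Bx^l)^{m/l}$. For $\kappa\ge1$, let $\mathcal P_\kappa$ be the set of problems $(\mathcal A,\mathcal B,x_0)$, of any dimension, such that
$$\kappa^{-1}\le\mathcal Bx^l\le1,\qquad |h(x)|\le1\qquad\text{for all }\|x\|=1.$$
The second condition normalizes the real $\mathcal B$-eigenvalues to lie in $[-1,1]$.

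An algorithm knows $x_0$, $\kappa$ and the tolerances. One *evaluation* at a point $x$ of its choice returns the exact matrices $\mathcal Ax^{m-2}$ and $\mathcal Bx^{l-2}$, which also determine the values and gradients. All other computation is free. SATR makes one evaluation per iteration, whatever its radius rule and subproblem solver.

At a feasible $x$, with $\lambda=\mathcal Ax^m$, the gradient and Hessian of the Lagrangian in [3] are
$$g(x)=\mathcal Ax^{m-1}-\lambda\mathcal Bx^{l-1},\qquad G(x)=(m-1)\mathcal Ax^{m-2}-(l-1)\lambda\mathcal Bx^{l-2}.$$
We call $x$ an *$(\varepsilon_1,\varepsilon_2)$-solution* if
$$\lambda\ge h(x_0),\qquad \|x\|\|g(x)\|\le\varepsilon_1,\qquad \|x\|^2d^{\mathrm T}G(x)d\le\varepsilon_2\|d\|^2\quad\text{for all }d\perp\mathcal Bx^{l-1}.\tag{3}$$
Since $\nabla h(x)=mg(x)$ and $d^{\mathrm T}\nabla^2h(x)d=m\,d^{\mathrm T}G(x)d$ for these $d$, (3) is equivalent to
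$$h(x)\ge h(x_0),\qquad \|x\|\|\nabla h(x)\|\le m\varepsilon_1,\qquad \|x\|^2d^{\mathrm T}\nabla^2h(x)d\le m\varepsilon_2\|d\|^2.\tag{4}$$
Conditions (4) are unchanged when $x$ is rescaled, so we work on or near the unit sphere.

The letters $c,C$ denote positive constants depending only on $m,l$. By polarization, a form of fixed degree that is bounded by one on the unit sphere has derivatives bounded by $C$ on the ball of radius two.

At a unit vector $x$, the algorithm uses the local function
$$\varphi(d)=\frac{h(x)-h(x+\sigma d)}{L\kappa^2\sigma^4},\qquad \sigma=c_0\min\{(\varepsilon_1/\kappa^2)^{1/3},(\varepsilon_2/\kappa^2)^{1/2}\}.\tag{5}$$
If $m=l$, it puts $b=\mathcal Bx^m$ and uses instead Dinkelbach's function (cf. [7])
$$\varphi(d)=\frac{h(x)\mathcal B(x+\sigma d)^m-\mathcal A(x+\sigma d)^m}{L\sigma^4},\qquad \sigma=c_0\min\{(b\varepsilon_1)^{1/3},(b\varepsilon_2)^{1/2}\}.\tag{6}$$
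Here $L$ is large and then $c_0$ is small, both depending only on $m,l$.

The inner iteration is a proximal Newton iteration in the spirit of [10, 14]. Its safeguard follows the principle of [4] that a failure of the convex analysis yields a better point. We give a full proof because we need a local version with explicit dependence on $\mathcal B$.

Let $\alpha=10^{-3}$. To *test* $d$ means to evaluate $\varphi(d)$. The test *succeeds* if $\varphi(d)\le-\alpha^2/4$. To *probe* $p$ means to test $\pm p$ and $\pm p/2$. Write $\|d\|_M=(d^{\mathrm T}Md)^{1/2}$ and $[d]=d/\|d\|_M$, with $[0]=0$.

**Algorithm 2.1**

Step 1: Set $x=x_0/\|x_0\|$. Whenever a test below succeeds at $d$, set $x:=(x+\sigma d)/\|x+\sigma d\|$ and return to Step 2.

Step 2: Form $\varphi$. If $\nabla^2\varphi(0)$ has a unit eigenvector $v$ with eigenvalue at most $-3$, test $\pm v$. Set $M=\nabla^2\varphi(0)+4I$ and $d_0=0$. Let $k\ge2$ be the least integer with $3^k\ge\|M\|$.

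Step 3: For $i=0,\dots,k$, compute $d_{i+1}=d_i-M^{-1}(\nabla\varphi(d_i)+4d_i)$. If $i=0$, probe $[d_1]$ and test $\alpha[d_1]$. If $i\ge1$, probe the four vectors
$$\tfrac13\big([d_i+d_{i-1}]\pm[d_i-d_{i-1}]\pm[d_{i+1}-d_i]\big).$$

Step 4: Probe $[d_k]$ and test $d_k$. If $\nabla^2\varphi(d_k)$ has a unit eigenvector $v$ with eigenvalue at most $-3$, test $d_k\pm v$.

Step 5: Output $x+\sigma d_k$, scaled to be feasible.

## 3 Complexity of Algorithm 2.1

**Lemma 3.1** *For a problem in $\mathcal P_\kappa$ and $\frac12\le\|x\|\le\frac32$,*
$$\|\mathcal Bx^{l-1}\|\le C(\mathcal Bx^l)^{1/2},\qquad \|\nabla^jh(x)\|\le C\kappa^{j/2}\quad(j\le4).$$

*Proof* Let $b=\mathcal Bx^l$ and $\|d\|=1$. The first bound follows from $0\le\mathcal B(x+td)^l\le b+lt\,d^{\mathrm T}\mathcal Bx^{l-1}+Ct^2$ with $t=\pm c\sqrt b$. Hence $|\mathcal B(x+td)^l-b|\le b/2$ for complex $|t|\le c\sqrt b$. The polynomial $t\mapsto\mathcal A(x+td)^m$ is bounded by $Cb^{m/l}$ on the real diameter of this disc, and therefore on the disc. So $h(x+td)$ is analytic and bounded there. Cauchy's estimates and polarization give the second bound. □

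Consequently, in both (5) and (6), $\varphi(0)=0$, $\|\nabla^2\varphi(0)\|\le C\sigma^{-2}$, and $\|\nabla^4\varphi(d)\|\le1$ for $\|d\|\le2$.

**Lemma 3.2** *If no test in Steps 2–4 succeeds, then $d=d_k$ satisfies*
$$\|d\|\le1,\qquad -1\le\varphi(d)\le0,\qquad \|\nabla\varphi(d)\|\le1,\qquad \nabla^2\varphi(d)\succeq-3I.$$

*Proof* An eigenvector as in Step 2 would give $\varphi(v)+\varphi(-v)\le-3+\frac1{12}$. Hence $M\succeq I$.

Let $\mathcal T=\nabla^3\varphi(0)$. If $p$ is probed, then $\|p\|_M\le1$, and Taylor's formula gives
$$|t\nabla\varphi(0)^{\mathrm T}p+t^3\mathcal Tp^3/6|\le1\qquad\text{for }t=1,\tfrac12.$$
Eliminating the linear term yields $|\mathcal Tp^3|\le24$. If $\|d_1\|_M\ge\alpha$, then
$$\varphi(\alpha[d_1])\le-\alpha^2+\alpha^2/2+4\alpha^3+\alpha^4/24\le-\alpha^2/4.$$
Therefore $\|d_1\|_M<\alpha$.

Let $p_1,p_2,p_3$ be the three normalized vectors in Step 3. The identity
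$$24\,\mathcal T[p_1,p_2,p_3]=\sum_{s,s'=\pm1}ss'\,\mathcal T(p_1+sp_2+s'p_3)^3$$
gives $|\mathcal T[p_1,p_2,p_3]|\le108$. Moreover,
$$M(d_{i+1}-d_i)=-\int_0^1\big(\nabla^2\varphi(d_{i-1}+t(d_i-d_{i-1}))-\nabla^2\varphi(0)\big)(d_i-d_{i-1})\,dt.$$
Multiply by $p_3^{\mathrm T}$. As long as $\|d_{i-1}\|_M,\|d_i\|_M\le3\alpha/2$, we obtain
$$\|d_{i+1}-d_i\|_M\le(162\alpha+2\alpha^2)\|d_i-d_{i-1}\|_M\le\tfrac13\|d_i-d_{i-1}\|_M.$$
By induction this holds for all $i\le k$, and $\frac12\|d_1\|_M\le\|d\|_M\le3\alpha/2$.

The vector $r=\nabla\varphi(d)+4d=M(d_k-d_{k+1})$ thus satisfies $\|r\|\le\alpha$ and $|r^{\mathrm T}d|\le\frac29\|d\|_M^2$. In particular, $\|\nabla\varphi(d)\|\le1$. Expanding $\varphi(d)$ and $r$ at zero gives
$$\varphi(d)\le r^{\mathrm T}d-\tfrac12\|d\|_M^2-\tfrac13\mathcal Td^3+\|d\|^4\le0.$$
The remaining assertions follow from the failure of the tests in Step 4. □

**Theorem 3.1** *Assume (2) and $\varepsilon_1\le1/2$. On every problem in $\mathcal P_\kappa$, Algorithm 2.1 returns an $(\varepsilon_1,\varepsilon_2)$-solution after at most $C\mathcal N_\theta\log(\kappa/\varepsilon_1)$ evaluations. Here $\theta=1$ if $m=l$, and $\theta=2$ otherwise.*

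*Proof* Each pass through Steps 2–4 uses at most $C\log(\kappa/\varepsilon_1)$ evaluations. Since $|h|\le1$, it suffices to show that a successful test raises $h$ by $c/\mathcal N_\theta$ and that the output satisfies (4). Write $y=x+\sigma d$.

For (5), a success raises $h$ by at least $c\kappa^2\sigma^4\ge c/\mathcal N_2$. At termination, Lemma 3.2 gives $h(y)\ge h(x)$, $\|\nabla h(y)\|\le L\kappa^2\sigma^3$ and $\nabla^2h(y)\preceq3L\kappa^2\sigma^2I$. These imply (4).

For (6), condition (2) gives $\sigma\le c_0\sqrt b$. By Lemma 3.1, $b/2\le\mathcal By^m\le2b$. Also
$$h(y)-h(x)=-L\sigma^4\varphi(d)/\mathcal By^m.$$
A success therefore raises $h$ by $c\sigma^4/b\ge c/\mathcal N_1$. At termination, $0\le h(y)-h(x)\le C\sigma^4/b$, so
$$\|\mathcal Ay^{m-1}-h(y)\mathcal By^{m-1}\|\le C\sigma^3+C\sigma^4/\sqrt b\le C\sigma^3,\qquad \mathcal Ay^{m-2}-h(y)\mathcal By^{m-2}\preceq C\sigma^2I.$$
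Division by $\mathcal By^m$ gives (4) for small $c_0$. □

## 4 Worst-case examples

Both examples are quartic forms $Q$ with $0\le Q\le1$ on the unit sphere, where they are to be minimized. The spherical gradient is denoted by $\operatorname{grad}Q$. Each example comes with subspaces $V_0\subsetneq V_1\subsetneq\dots\subsetneq V_T$ such that $x_0\in V_0$ and
$$\nabla^2(Q\circ U)(x)=\nabla^2Q(x)\quad\text{if }x\in V_i\text{ and }U\text{ is orthogonal and fixes }V_{i+1}\text{ pointwise.}\tag{7}$$
A parameter $\Gamma\in(0,1]$ controls the starting value.

### 4.1 The first-order condition

Let $\omega$ be a small absolute constant. In Lemmas 4.1 and 4.2, implied constants are absolute, and $o(1)$ tends to zero with $\omega$, uniformly in all other parameters. Let $0<\sigma\le\omega^2$ with $\sigma^4\le\omega\Gamma$, and put
$$\delta=\sigma^2,\qquad \eta=\omega^2\sigma^3,\qquad J=\max\{1,\lfloor\omega\Gamma/\delta\rfloor\},\qquad N=\lfloor\omega\min\{1/\delta,\Gamma/\delta^2\}\rfloor.$$
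Then
$$J\delta\le\omega,\qquad N\delta\le\omega,\qquad JN\ge\frac{\omega^2\Gamma}{4\sigma^4},\qquad N\ge\frac{\omega}{2\delta}\ \text{ if }J\ge2.\tag{8}$$

Let $K$ be the least integer with $0.995^{2^{K-1}}\le\sigma^3$, so that $2^K=O(\log(1/\sigma))$. For $a\ge0$ and $s\in\mathbb R^K$, define
$$W(a,s)=(a-s_1)^2+\sum_{k=1}^K(s_k^2-s_{k+1})^2,\qquad s_{K+1}=0.$$
The next lemma says that this quartic behaves like the constraint $a\le1$.

**Lemma 4.1** *If $W(a,s)\le\sqrt\omega$, then $a$ and all $|s_k|$ are at most $1+o(1)$, and $\partial_aW=o(1)$. If also $\|\nabla_sW\|\le3^{-K}\eta$, then $\partial_aW\ge-2\eta$. If in addition $a\le0.99$, then $|\partial_aW|\le4\eta$.*

*Proof* Put $\beta=\omega^{1/4}$, $\zeta=3^{-K}\eta$, $s_0=\sqrt a$ and $r_k=s_k^2-s_{k+1}$. Then $|r_k|\le\beta$ and $\partial_aW=2r_0$. Downward induction gives $|s_k|\le1+\beta$, which proves the first assertion.

The gradient bound gives
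$$|r_{k-1}-2s_kr_k|=|s_{k-1}^2-s_k(1+2r_k)|\le\zeta\qquad(1\le k\le K).$$
Hence $s_k\ge-2\zeta$, and the negative parts satisfy $r_{k-1}^-\le3r_k^-+2\zeta$. Since $r_K\ge0$, we get $r_0^-\le\eta$.

If $a\le0.99$, the numbers $b_k=|s_k|/(1-2\beta)$ satisfy $b_1\le0.995$ and $b_k\le b_{k-1}^2+2\zeta$. By induction,
$$b_k\le\min\{0.995,\ 0.995^{2^{k-1}}+(2^k-2)\zeta\}.$$
Thus $r_K\le4\sigma^6\le\zeta$. Now $|r_{k-1}|\le3|r_k|+\zeta$ gives $|r_0|\le2\eta$. □

**Example 1** The variables are $w=(u,v,s,s')$ with $u\in\mathbb R^J$ and $s,s'\in\mathbb R^K$. The vector $v$ consists of coordinates $y_j$ and $z_{j,i}$ $(1\le j\le J,\ 1\le i\le2N)$, and any number of further *idle* coordinates. Put $z_{j,0}=\sigma y_j$, and $u_j=y_j=0$ for $j\notin\{1,\dots,J\}$. Define
$$a(u)=0.96\Big(\|u\|^2-\sum_ku_ku_{k+1}\Big),$$
$$\Pi=(1-\|u\|^2)^2+\sum_{k\ge i+2}u_i^2u_k^2+\sum_k(3y_k^4-4u_ky_k^3+u_k^4)+W(a(u),s)+W(\|v\|^2/16,s'),$$
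$$\Phi_j=\frac\sigma3u_j\sum_{i=1}^{2N}(z_{j,i-1}+z_{j,i})^3-\frac14\sum_{i=1}^{2N}z_{j,i}^4+\frac\sigma3(y_{j+1}-u_{j+1})\sum_{i=N+1}^{2N}z_{j,i}^3,$$
$$F=-\Pi+\delta\sum_k(k-1)u_k^2+\frac\delta2\sum_ku_k^3u_{k+1}+\sum_j\Phi_j.$$

As $F$ increases, $u$ passes through the coordinate vectors of $\mathbb R^J$ in order, and $\Pi$ forces $y$ to follow it. The coordinate $u_j$ switches on the chain $\Phi_j$, whose second half reveals $y_{j+1}$. When $u_j$ returns to zero, that chain is erased.

We have $3y^4-4uy^3+u^4=(y-u)^2(2y^2+(u+y)^2)\ge(y-u)^4/3$. For $1\le j\le J$ let
$$\gamma_j=|u_j|+|y_j|+|y_{j+1}-u_{j+1}|,$$
and let $\gamma_0=0$. Then $\sum\gamma_j^4=O(1+\Pi)$, and Young's inequality gives $\Phi_j\le O(N\sigma^4\gamma_j^4)$. Since $\delta(J-1)+N\sigma^4\le2\omega\Gamma$, there is an absolute constant $C_0$ with
$$F\le C_0\omega\Gamma-\Pi/2.\tag{9}$$

The starting point $w_0$ has $u_1=y_1=1$, all other coordinates of $u,v$ zero, $s_k=0.96^{2^{k-1}}$ and $s'_k=16^{-2^{k-1}}$. It satisfies $\Pi(w_0)\le2\sigma^{12}$ and $F(w_0)\ge\sigma^4/3-2\sigma^{12}\ge0$.

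**Lemma 4.2** *If $\Pi(w)\le\sqrt\omega$ and $\|\nabla F(w)\|\le3^{-K}\eta$, then $|z_{J,2N}|\ge\sigma/2$.*

*Proof* The bound on $\Pi$ and Lemma 4.1 give
$$\|u\|=1+o(1),\qquad \max_k|y_k-u_k|=o(1),\qquad a(u)\le1+o(1),\qquad \|v\|\le5.$$
In particular, $\|\gamma\|=O(1)$. Let $t$ maximize $|u_t|$, and put $R_k=\sum_{|i-k|\ge2}u_i^2$. From $\sum u_k^2R_k=o(1)$ and $R_k\ge\|u\|^2-3u_t^2$ we get $|u_t|\ge1/2$. Since $F$ is even in $(u,v)$, we may assume $u_t>0$.

Let $\nu$ and $\nu'$ be the positive parts of $0.96\,\partial_aW(a(u),s)$ and $\frac18\partial_aW(\|v\|^2/16,s')$. By Lemma 4.1, both are $o(1)$, and the negative parts are $O(\eta)$. Let $\chi_k$ and $f_k$ be the derivatives of $\sum\Phi_j$ with respect to $u_k$ and $y_k$. Put
$$\Lambda_k=4(y_k^3-u_k^3),\qquad E=2(1-\|u\|^2)-\nu-\delta=o(1).$$
The gradient bound gives the following equations, in which the errors $e$ form a vector of Euclidean norm $O(\eta)$:
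$$z_{j,i}^3+\nu'z_{j,i}=\sigma u_j\big[(z_{j,i-1}+z_{j,i})^2+(z_{j,i}+z_{j,i+1})^2\big]+\sigma(y_{j+1}-u_{j+1})z_{j,i}^2\mathbf 1_{i>N}+e_{j,i},\tag{10}$$
$$12y_k^2(y_k-u_k)+\nu'y_k=f_k+e_k^y,\tag{11}$$
$$2u_k(E+\delta k-R_k)+\tfrac\delta2(u_{k-1}^3+3u_k^2u_{k+1})+\nu(u_{k-1}+u_{k+1})+\Lambda_k+\chi_k=e_k^u.\tag{12}$$
The second square in (10) is absent for $i=2N$.

*Step 1: the chain forces and $\nu'$ are small.* Take absolute values in (10), multiply by $|z_{j,i}|^q$ with $q\in\{0,1\}$, and sum over $i$. Young's inequality gives
$$\tfrac12\sum_i|z_{j,i}|^{3+q}+\nu'\sum_i|z_{j,i}|^{1+q}\le O\big(N(\sigma\gamma_j)^{3+q}\big)+\sum_i|e_{j,i}||z_{j,i}|^q.\tag{13}$$
For $q=0$, this and (8) yield
$$\sigma\sum_i|z_{j,i}|^3=O(\omega\delta\gamma_j^3+\|e_{j,\cdot}\|).\tag{14}$$
Each derivative of $\Phi_j$ in a coordinate of $u$ or $y$ is $O(\sigma^4\gamma_j^3+\sigma\sum_i|z_{j,i}|^3)$. Therefore
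$$|f_k|+|\chi_k|+|e_k^y|\le O\big(\omega\delta(\gamma_{k-1}^3+\gamma_k^3)\big)+\tilde e_k,\qquad \|\tilde e\|=O(\eta).\tag{15}$$
In particular, $\|f\|+\|\chi\|=O(\omega\delta)$.

Suppose $\nu'>0$. By (13) with $q=1$, for each $j$ either $\nu'\|z_{j,\cdot}\|\le\|e_{j,\cdot}\|$, or $\sum_iz_{j,i}^4=O(N\sigma^4\gamma_j^4)$. In the latter case $\|z_{j,\cdot}\|^2=O(\omega\gamma_j^2)$. If $|y_k|\ge2|u_k|$, then (11) gives
$$6|y_k|^3+\nu'|y_k|\le|f_k|+|e_k^y|.\tag{16}$$
By (15), in all cases $|y_k|\le2|u_k|+o(1)(\gamma_{k-1}+\gamma_k)+\tilde e_k/\nu'$. The idle part of $v$ has norm $O(\eta/\nu')$. Altogether,
$$\|v\|\le2+o(1)+O(\eta/\nu').$$
So $\nu'=O(\eta)$ if $\|v\|\ge3$. If $\|v\|<3$, the same follows from Lemma 4.1. From now on, the terms containing $\nu'$ are included in the errors.

*Step 2: distant coordinates of $u$ are small.* If $u_k\Lambda_k>0$, then $|y_k|>|u_k|$ and $|\Lambda_k|\le12y_k^2|y_k-u_k|$. Thus (11) gives
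$$\operatorname{sign}(u_k)\Lambda_k\le|f_k|+|e_k^y|.\tag{17}$$
It also shows that $y_k-u_k$ and $\Lambda_k$ are $O(\omega\delta)$ whenever $|u_k|\ge0.01$. Multiply (12) by $\operatorname{sign}(u_k)$, and use (17) and $E+\delta k=o(1)$. Taking Euclidean norms gives
$$\sum_{k:\,R_k\ge10^{-4}}u_k^2=O\big((\delta+\nu)^2\big).\tag{18}$$

*Step 3: $|u_{t\pm1}|<0.01$.* Otherwise, two consecutive coordinates $p=u_k$ and $q=u_{k+1}$, one of which is $u_t$, have modulus at least $0.01$. All other indices occur in (18). Hence $p^2+q^2=1+o(1)$, and $R_k,R_{k+1}=o(\delta+\nu)$. Subtract $q$ times equation $k$ of (12) from $p$ times equation $k+1$. This gives
$$\delta D+\nu(p^2-q^2)=o(\delta+\nu),\qquad D=2pq+\tfrac12p^4-\tfrac32p^2q^2.\tag{19}$$
Moreover, $a(u)=0.96(1-pq)+o(1)$.

If $pq>0$, then $\nu=O(\eta)$ by Lemma 4.1, and $D\ge pq\ge0.005$. This contradicts (19).

If $pq<0$, then $a(u)\le1+o(1)$ gives $|pq|\le0.042$, so $p^2\ge0.99$ or $q^2\ge0.99$. In the first case $D\ge0.4$ and $p^2-q^2\ge0.9$. In the second case $D\le-0.01$ and $p^2-q^2\le-0.9$. Both contradict (19).

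It follows from this and (18) that $u_t\ge0.99$ and $a(u)\le0.96\cdot1.02+o(1)<0.99$. Hence $\nu=O(\eta)$ and $R_t=O(\delta^2)$.

*Step 4: chain $t$ is fully active.* Put $\xi_i=z_{t,i}/\sigma$, so that $\xi_0\ge1/2$. By (10),
$$\xi_i^3+o(1)(1+\xi_i^2)\ge0.99(\xi_{i-1}+\xi_i)^2.$$
If $\xi_i<-1/4$, the left side is negative. If $\xi_{i-1}\ge1/2$ and $-1/4\le\xi_i<1/2$, the right side exceeds $\xi_i^3$ by at least $0.06$. Both are impossible. By induction, $z_{t,i}\ge\sigma/2$ for all $i$.

*Step 5: $t=J$.* Suppose $t<J$. Equation $t$ of (12) gives $|E+\delta t|\le0.01\delta$.

Let $p=u_{t-1}$, which is zero if $t=1$. By (16), $|y_k|^3\le8|u_k|^3+O(\delta)$ for all $k$. For $t\ge2$ we therefore have $\gamma_{t-2}^3+\gamma_{t-1}^3=O(|p|^3+\delta)$. Equation $t-1$ of (12), with (15) and (17), now gives
$$1.98\,\delta|p|\le2\delta p^2+O(\omega\delta|p|^3+\delta^2+\eta).$$
So $|p|=O(\delta+\eta/\delta)=o(\sigma)$, and $R_{t+1}\le p^2+R_t=o(\delta)$.

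In equation $t+1$ of (12), the first term has modulus at most $0.03\delta$ and the second is at least $0.48\delta$. Hence $\Lambda_{t+1}<0$, that is, $y_{t+1}<u_{t+1}$. By (11), $f_{t+1}\le O(\eta)=o(\omega\delta)$.

On the other hand, (14) gives $|z_{t+1,1}|=O(\sigma^{1/3})$. By Step 4 and (8),
$$f_{t+1}=\frac\sigma3\sum_{i>N}z_{t,i}^3+\sigma^2u_{t+1}(\sigma y_{t+1}+z_{t+1,1})^2\ge\frac{\omega\delta}{48}-O(\delta\sigma^{2/3}).$$
Since $\sigma^{2/3}=o(\omega)$, this is a contradiction. □

We now fix $\omega$ sufficiently small and transfer $F$ to the sphere.

**Lemma 4.3** *Let $\varepsilon$ be sufficiently small and $\varepsilon^{4/3}\log^3(1/\varepsilon)\le\Gamma\le1$. There are a quartic form $Q$ with $0\le Q\le1$ on the unit sphere, a unit vector $x_0$, numbers $\tau,\tau'\in(0,1]$, and subspaces satisfying (7), such that*
$$Q(x_0)\le\Gamma\tau,\qquad T\ge c\Gamma\varepsilon^{-4/3}/\log^3(1/\varepsilon).$$
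*Moreover, there is a coordinate vector $e_*\in V_T\cap V_{T-1}^\perp$ such that every unit $x$ with $Q(x)\le2\tau$ and $\|\operatorname{grad}Q(x)\|\le3\varepsilon$ satisfies $|e_*^{\mathrm T}x|\ge\tau'$.*

*Proof* On $\{\Pi\le\sqrt\omega\}$ we have $\|w\|^2=O(K)$. Choose $\rho=c/\sqrt K$ so that $2\rho^2(1+\|w\|^2)\le1/2$ there. For $x=(r,b,\xi)$ with $r,b\in\mathbb R$, let
$$Q(x)=C_1^{-1}\Big[b^4\big(C_0\omega\Gamma-F(\xi/b)\big)+(b^2-\rho^2\|x\|^2)^2\Big].$$
This is a quartic form, and it is nonnegative by (9). Since $|F(w)|\le C(1+\|w\|)^4$, an absolute constant $C_1$ makes $Q\le1$ on the sphere. Put $\tau=C_0\omega\rho^4/C_1$, and let $x_0=(r_0,\rho,\rho w_0)$ be a unit vector. Then $Q(x_0)\le\Gamma\tau$.

Let $\|x\|=1$, $Q(x)\le2\tau$ and $w=\xi/b$. Then $\rho^2/2\le b^2\le2\rho^2$, and (9) gives $\Pi(w)\le16C_0\omega\le\sqrt\omega$. Hence $r^2\ge1/2$. The tangent vector $(-\xi^{\mathrm T}d/r,0,d)$ has norm at most $\sqrt2\|d\|$. Differentiating along these vectors gives
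$$\|\operatorname{grad}Q(x)\|\ge c\rho^3\|\nabla F(w)\|.$$
We have $\rho^33^{-K}\eta\ge c\sigma^3/\log^2(1/\sigma)$. Take $\sigma=C(\varepsilon\log^2(1/\varepsilon))^{1/3}$ with $C$ large. Then Lemma 4.2 applies whenever $\|\operatorname{grad}Q(x)\|\le3\varepsilon$. The last assertion follows with $\tau'=\rho\sigma/3$, where $e_*$ corresponds to $z_{J,2N}$.

Arrange the non-idle coordinates of the $v$-block in layers. Layer $0$ is $\{y_1\}$. For $j=1,\dots,J$ in turn, append the layers
$$\{z_{j,1}\},\ \dots,\ \{z_{j,N}\},\ \{z_{j,N+1},\dots,z_{j,2N},y_{j+1}\},$$
omitting $y_{J+1}$. The last layer has index $T=J(N+1)$, and (8) gives the bound on $T$. Inspection of $F$ shows the following.

(S) *$Q=Q_0+Q_1$, where $Q_0$ depends on the $v$-block only through its norm. Each monomial of $Q_1$ has at least three factors from that block, and they all lie in two consecutive layers.*

Let $V_i$ be spanned by layers $0,\dots,i$ and all coordinates outside the $v$-block. At $x\in V_i$, every monomial of $Q_1$ that meets a layer beyond $i+1$ has zero Hessian. The rest of $Q$ is invariant under orthogonal maps fixing $V_{i+1}$ pointwise. This proves (7). □

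### 4.2 The second-order condition

**Example 2** For $0<\mu\le1$ and $n\le1/\mu$, let
$$f(x)=\mu\sum_{j=1}^nS_j^2-\sum_{j=1}^nx_j^4,\qquad S_j=\sum_{i=j}^nx_i^2.$$

**Lemma 4.4** *Let $\Gamma\in(0,1]$, and let $\Gamma\varepsilon^{-2}$ be sufficiently large. There are a quartic form $Q$ with $0\le Q\le1$ on the unit sphere, a unit vector $x_0$ with $Q(x_0)\le\Gamma$, and subspaces satisfying (7) with $T\ge c\Gamma\varepsilon^{-2}$ and $V_{T-1}=e_n^\perp$. At every unit $x\in V_{T-1}$, the restriction of $Q$ to the great circle with direction $e_n$ has first derivative zero and second derivative at most $-\varepsilon$.*

*Proof* Put $\mu=(18\varepsilon)^2$ and $T=\lfloor\Gamma/(4\mu)\rfloor$. Let $M_n$ be the maximum of $f$ on the unit sphere of $\mathbb R^n$. These numbers are nondecreasing and lie in $[-1,1]$ for $n\le1/\mu$. Since $1+\lceil1/\Gamma\rceil T\le1/\mu$, there is $t\ge1$ such that $n=t+T\le1/\mu$ and $M_n-M_t\le2\Gamma$.

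Set $Q=(M_n\|x\|^4-f)/2$ and $V_i=\operatorname{span}(e_1,\dots,e_{t+i})$. Let $x_0$ maximize $f$ on the unit sphere of $V_0$. At $x\in V_i$, the terms of $f$ with $j>t+i$ have zero Hessian. The other terms are invariant under orthogonal maps fixing $V_i$ pointwise. This proves (7).

At a unit $x$ with $x_n=0$, the first derivative in question vanishes. The second equals
$$\partial_n^2\big(Q/\|x\|^4\big)=-2X,\qquad X=\mu\sum_jS_j(1-S_j)+\sum_jx_j^4.$$
If some $x_j^2\ge1/6$, then $X\ge1/36$. Otherwise, the indices with $S_j\in[\frac14,\frac34]$ satisfy $\sum x_j^2\ge1/3$. If there are $k$ of them, then
$$X\ge\frac{3\mu k}{16}+\frac1{9k}\ge\frac{\sqrt\mu}4.$$
In both cases $2X\ge\sqrt\mu/18=\varepsilon$. □

## 5 Lower bounds for $\mathcal B$-eigenvalues

In the next two lemmas, an algorithm receives $x_0$, makes $q$ evaluations of the Hessian of a quartic form, and outputs a unit vector. The first lemma is the resisting oracle argument of [5, 13].

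**Lemma 5.1** *Suppose that (7) holds and $2q+2\le T$. For every deterministic algorithm, there is an orthogonal $U$ fixing $V_0$ pointwise such that its output $x$ on $Q\circ U$ satisfies $Ux\in V_{T-1}$.*

*Proof* Regard the output as point number $q+1$, and start with $U_0=I$. Suppose that the first $i$ points generated on $Q\circ U_i$ are mapped by $U_i$ into $V_{2i-1}$. Let $x_{i+1}$ be the next point. Choose an orthogonal $R$ fixing $V_{2i}$ pointwise with $RU_ix_{i+1}\in V_{2i+1}$, and put $U_{i+1}=RU_i$. By (7), the first $i$ answers are unchanged, and hence so is $x_{i+1}$. Take $U=U_{q+1}$. □

For randomized algorithms we add a small Gaussian tensor, as is done in [19, 21], and use the truncated likelihood ratio method of Simchowitz et al. [18].

**Lemma 5.2** *Take the parameters of Lemma 4.3, and let $q<T$. For every randomized algorithm, there is a quartic form $\widetilde Q$ in some dimension, with $0\le\widetilde Q\le1$ on the unit sphere and $\widetilde Q(x_0)\le\Gamma\tau$, on which the output satisfies*
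$$\widetilde Q(x)\le\tau,\qquad \|\operatorname{grad}\widetilde Q(x)\|\le\varepsilon\tag{20}$$
*with probability at most $0.01$.*

*Proof* Let $n\to\infty$ by adding idle coordinates. This changes neither $Q_1$ nor $\tau,\tau'$. Let $U$ be uniformly distributed among the orthogonal maps fixing $V_0$ pointwise. Let $\mathcal Z$ be an independent standard Gaussian vector in the space of symmetric fourth-order tensors with the Frobenius norm. A net argument gives $\max_{\|x\|=1}|\mathcal Zx^4|\le C\sqrt n$ with probability tending to one. Put
$$\widetilde Q(x)=\tfrac12\big[Q(Ux)+\beta(C\|x\|^4+\mathcal Zx^4/\sqrt n)\big],$$
where $\beta>0$ is small and independent of $n$. On the preceding event, $\widetilde Q$ has the required bounds, and (20) implies $|e_*^{\mathrm T}Ux|\ge\tau'$ by Lemma 4.3. By averaging, it suffices to show that the probability of this inequality tends to zero, uniformly over deterministic algorithms.

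Identify forms with symmetric tensors, and put $\mathcal Y=\mathcal Z+\sqrt n\,(Q\circ U)/\beta$. We give the algorithm more information. In round $i$ it chooses a unit vector $x_i$ orthogonal to $x_1,\dots,x_{i-1}$. It receives the vectors $U^{\mathrm T}e$ for the coordinate vectors $e$ of layer $i$. It also receives the orthogonal projection of $\mathcal Y$ onto
$$\mathcal S_i=\operatorname{Sym}(X_i\otimes X_i\otimes\mathbb R^n\otimes\mathbb R^n),\qquad X_i=\operatorname{span}(x_1,\dots,x_i).$$
This determines $\nabla^2\widetilde Q$ at all points of $X_i$. So the original algorithm can be simulated, with its output in $X_{q+1}$.

For constants $t_i>0$, let $E_i$ be the event that $|e^{\mathrm T}Ux_j|\le t_i$ for all $j\le i$ and all coordinate vectors $e$ in layers $i,\dots,T$. Let $E_0$ be the sure event, and $t_0=0$. Let $P_i$ be the law obtained by deleting from $Q_1$ all monomials that meet a layer beyond $i$.

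Under $P_i$, condition on the first $i$ rounds. These determine $x_1,\dots,x_{i+1}$. For $e$ in a layer beyond $i$, the vector $U^{\mathrm T}e$ remains uniform on a sphere of dimension $n-O(1)$. The bound for spherical caps gives
$$P_i(E_{i+1}^c)=O\big(\exp(-nt_{i+1}^2/2)\big),$$
with constants independent of $n$.

By (S), every deleted monomial has three factors in layers $i,\dots,T$. Split each of its four factors along $X_i$ and $X_i^\perp$. Projection onto $\mathcal S_i$ keeps only the terms with at least two factors in $X_i$. Hence, on $E_i$, the projection $\Theta$ of the deleted part of $\mathcal Y$ satisfies $\|\Theta\|\le C_2t_i\sqrt n$, with $C_2$ independent of $n$.

Given $U$, the likelihood ratio of the first $i$ rounds with respect to $P_i$ is
$$\mathcal L=\exp\big(\langle\Theta,\mathcal Z\rangle-\|\Theta\|^2/2\big).$$
This follows by multiplying the conditional Gaussian densities on the successive orthogonal increments of $\mathcal S_i$. The same expression with $2\Theta$ is also a likelihood ratio and has mean one. Thus $\mathbb E_{P_i}[\mathcal L^2\mathbf 1_{E_i}]\le\exp(C_2^2t_i^2n)$. By the Cauchy–Schwarz inequality,
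$$P(E_i\setminus E_{i+1})=O\big(\exp(C_2^2t_i^2n/2-t_{i+1}^2n/4)\big).$$
Choose $t_{i+1}=2C_2t_i$ for $i\ge1$, with $t_1$ so small that $t_{q+1}\sqrt{q+1}<\tau'$. Then $P(E_{q+1})\to1$. On $E_{q+1}$, every unit $x\in X_{q+1}$ has $|e_*^{\mathrm T}Ux|<\tau'$. □

**Theorem 5.1** *Let $\theta=2$ if $m\ge2l$, and $\theta=1$ otherwise. There are $c,\varepsilon_0>0$, depending only on $m,l$, such that the following hold whenever $\varepsilon_1\le\varepsilon_0$ and (2) is satisfied.*

(i) *Every deterministic algorithm making at most*
$$c\Big(\frac{\kappa^{\theta/3}\varepsilon_1^{-4/3}}{\log^3(\kappa/\varepsilon_1)}+\kappa^\theta\varepsilon_2^{-2}\Big)$$
*evaluations fails to return an $(\varepsilon_1,\varepsilon_2)$-solution on some problem in $\mathcal P_\kappa$.*

(ii) *For every randomized algorithm making at most $c\kappa^{\theta/3}\varepsilon_1^{-4/3}/\log^3(\kappa/\varepsilon_1)$ evaluations, there is a problem in $\mathcal P_\kappa$ on which its output satisfies the first two conditions of (3) with probability at most $0.01$.*

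*Proof* We treat the two terms in (i) separately. The first is large for small $\varepsilon_0$, uniformly in $\kappa$, so the second needs attention only when it is large too.

Let $Q$ be one of the rotated or perturbed examples, with starting point $z_0$ and $Q(z_0)\le\Gamma\tau$. For Example 2 take $\tau=1$. In each case below, one evaluation of $(\mathcal A,\mathcal B)$ can be computed from one evaluation of $\nabla^2Q$.

*Case 1: $\kappa<2$.* Take $\Gamma=1$, $\mathcal Bx^l=\|x\|^l$, $\mathcal Ax^m=-\|x\|^{m-4}Q(x)$ and $x_0=z_0$. Then $h=-Q$ on the sphere. For the first term, apply Lemmas 4.3 and 5.1, or Lemma 5.2, with $\varepsilon=m\varepsilon_1$. For the second, apply Lemmas 4.4 and 5.1 with $\varepsilon=2m\varepsilon_2$.

*Case 2: $\kappa\ge2$ and $m<2l$.* Here $l\ge4$. Take $\Gamma=1/\kappa$, $x_0=z_0$ and
$$\mathcal Ax^m=\kappa^{-m/l}\|x\|^m,\qquad \mathcal Bx^l=\kappa^{-1}\|x\|^{l-4}\big(\|x\|^4+(\kappa-1)Q(x)\big).$$
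This problem lies in $\mathcal P_\kappa$, and $h=(1+(\kappa-1)Q)^{-m/l}$ on the sphere. If $h(x)\ge h(x_0)$, then $Q(x)\le\tau/\kappa$. At such points the derivative of $h$ with respect to $Q$ is at most $-c\kappa$.

The first two conditions of (4) therefore imply $Q(x)\le\tau$ and $\|\operatorname{grad}Q(x)\|\le C\varepsilon_1/\kappa$. Example 1 with $\varepsilon=C\varepsilon_1/\kappa$ gives the first term and (ii), since $\Gamma\varepsilon^{-4/3}=c\kappa^{1/3}\varepsilon_1^{-4/3}$.

For Example 2, Lemma 5.1 gives a unit direction $e\perp x$ at the output along which $Q$ has zero first derivative. Hence $e\perp\mathcal Bx^{l-1}$ and $e^{\mathrm T}\nabla^2h(x)e\ge c\kappa\varepsilon$. This violates (4) for $\varepsilon=C\varepsilon_2/\kappa$, and $\Gamma\varepsilon^{-2}=c\kappa\varepsilon_2^{-2}$.

*Case 3: $\kappa\ge2$ and $r=m/l\ge2$.* Take $\Gamma=4^{-r-1}$. Add one coordinate, write $x=(t,z)$, and put $P=t^2/\kappa+\|z\|^2$. Define
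$$\mathcal Bx^l=P\|x\|^{l-2},\qquad \mathcal Ax^m=\kappa^{2-r}\big(t^2\|z\|^2/\kappa-Q(z)\big)\|x\|^{m-4}.$$
On the unit sphere, with $s=\|z\|^2/P$, we have $1/(\kappa P)=1-s+s/\kappa$. Hence
$$h=\psi(s)-\vartheta(s)Q(z/\|z\|),$$
where
$$\psi(s)=(1-s+s/\kappa)^{r-2}s(1-s),\qquad \vartheta(s)=(1-s+s/\kappa)^{r-2}s^2.$$
So the problem lies in $\mathcal P_\kappa$. Choose $x_0$ with $z/\|z\|=z_0$ and with $s$ maximizing $\psi$. Note that $\max\psi\ge\psi(1/2)\ge2^{-r}$.

If $h(x)\ge h(x_0)$, then $\psi(s)\ge2^{-r-1}$ and $\vartheta(s)Q(z/\|z\|)\le\Gamma\tau$. Since $\vartheta\ge\psi^2$ and $\min\{s,1-s\}\ge\psi$, it follows that
$$\vartheta(s)\ge\Gamma,\qquad Q(z/\|z\|)\le\tau,\qquad c\kappa^{-1/2}\le\|z\|\le C\kappa^{-1/2}.$$
Varying the direction of $z$ gives $\|\nabla h(x)\|\ge c\sqrt\kappa\,\|\operatorname{grad}Q(z/\|z\|)\|$. Example 1 with $\varepsilon=C\varepsilon_1/\sqrt\kappa$ gives the first term and (ii).

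For Example 2, let $e\perp z$ be the direction supplied by Lemmas 4.4 and 5.1. Then $(0,e)\perp\mathcal Bx^{l-1}$. Rotate $z$ towards $e$ at unit speed, keeping $t$ and $\|z\|$ fixed. Along this circle, $h$ has second derivative at least $c\kappa\varepsilon$, and the acceleration has norm $1/\|z\|$. If the gradient condition in (4) holds, then (2) gives
$$(0,e)^{\mathrm T}\nabla^2h(x)(0,e)\ge c\kappa\varepsilon-C\sqrt\kappa\,\varepsilon_1\ge c\kappa\varepsilon-C\varepsilon_2.$$
This violates (4) when $\varepsilon$ is a sufficiently large multiple of $\varepsilon_2/\kappa$. The second term follows. □

## 6 Conclusions

For small $\varepsilon_1$ and tolerances satisfying (2), Theorems 3.1 and 5.1 determine the deterministic evaluation complexity of (3), up to logarithmic factors, when $m=l$ or $m\ge2l$. The lower bounds apply to SATR with every radius rule and subproblem solver. We do not claim that SATR attains them.

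The deterministic examples have dimension polynomial in $\kappa$ and $1/\varepsilon_1$, while the randomized argument needs a much larger dimension. Two questions remain open: the exact power of $\kappa$ when $m\ne l$ and $m<2l$, and the necessity of the term $\kappa^\theta\varepsilon_2^{-2}$ for randomized algorithms.

## References

1. Arjevani, Y., Carmon, Y., Duchi, J.C., Foster, D.J., Sekhari, A., Sridharan, K.: Second-order information in non-convex stochastic optimization: power and limitations. In: Conference on Learning Theory, pp. 242–299 (2020)
2. Birgin, E.G., Gardenghi, J.L., Martínez, J.M., Santos, S.A., Toint, Ph.L.: Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. Math. Program. **163**, 359–368 (2017)
3. Cao, M., Huang, Q., Yang, Y.: A self-adaptive trust region method for extreme $\mathcal B$-eigenvalues of symmetric tensors. Numer. Algor. **81**, 407–420 (2019)
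4. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. In: International Conference on Machine Learning (2017)
5. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
6. Chang, K., Pearson, K., Zhang, T.: On eigenvalue problems of real symmetric tensors. J. Math. Anal. Appl. **350**, 416–422 (2009)
7. Chen, H., Zhu, W., Cartis, C.: Tensor-based Dinkelbach method for computing generalized tensor eigenvalues and its applications. arXiv:2501.09735 (2025)
8. Cui, C., Dai, Y., Nie, J.: All real eigenvalues of symmetric tensors. SIAM J. Matrix Anal. Appl. **35**, 1582–1601 (2014)
9. Hao, C., Cui, C., Dai, Y.: A feasible trust-region method for calculating extreme Z-eigenvalues of symmetric tensors. Pac. J. Optim. **11**, 291–307 (2015)
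10. He, C., Zhang, S.: Proximal point Newton methods for nonconvex optimization. arXiv:2610.36256 (2026)
11. Kolda, T., Mayo, J.: An adaptive shifted power method for computing generalized tensor eigenpairs. SIAM J. Matrix Anal. Appl. **35**, 1563–1581 (2014)
12. Lim, L.: Singular values and eigenvalues of tensors: a variational approach. In: IEEE CAMSAP, pp. 129–132 (2005)
13. Nemirovski, A., Yudin, D.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
14. Nesterov, Yu.: Superfast second-order methods for unconstrained convex optimization. J. Optim. Theory Appl. **191**, 1–30 (2021)
15. Nesterov, Yu., Polyak, B.: Cubic regularization of Newton method and its global performance. Math. Program. **108**, 177–205 (2006)
16. Qi, L.: Eigenvalues of a real supersymmetric tensor. J. Symb. Comput. **40**, 1302–1324 (2005)
17. Qi, L., Wang, Y., Wu, E.: D-eigenvalues of diffusion kurtosis tensors. J. Comput. Appl. Math. **221**, 150–157 (2008)
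18. Simchowitz, M., El Alaoui, A., Recht, B.: Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In: ACM Symposium on Theory of Computing (2018)
19. Zhang, H., Wu, W., Zhang, F., Zhang, C., Zheng, C., Fang, C., Li, H., Lin, Z.: Matching randomized first-order bounds for higher-order smooth nonconvex optimization. arXiv:2610.17074 (2026)
20. Zhou, D.: Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438 (2026)
21. Optimal oracle complexity of superfast convex methods. Preprint, arXiv:2612.25554 (2026)
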